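# Rest and Rendezvous: The Regret of Competing Bandits without Lockstep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized agents can learn the agent-optimal stable matching with logarithmic regret, without knowing the gaps or the horizon. This was first shown for serial dictatorship and is now known for all markets, provided that the agents count rounds in lockstep. We determine what is possible when they do not. Serial dictatorship turns out to be the *only* priority structure on which every market can still be learned with logarithmic regret. For every other structure the optimal regret exponent is exactly $1/4$ if agents wake up at random, however rarely they miss a round, and exactly $1/2$ if their clocks drift adversarially. The lower bounds hold in static markets with two agents and constant gaps. The upper bounds are attained in all markets by an anonymous algorithm, UCB with Reviews and Rests (UCB-RR). If any stable matching is acceptable, UCB-RR has regret of order $N\log T/\Delta^2+K\log T/\Delta$ in every market. All upper bounds allow unannounced arrivals and departures, and arms that learn their own preferences with plain UCB.

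## 1 INTRODUCTION

In the competing bandits model of Liu et al. (2020), agents learn their preferences over arms while competing for them. Sankararaman et al. (2021) gave a decentralized algorithm with logarithmic regret that needs neither the gaps nor the horizon. It applies to *serial dictatorship*, where all arms rank the agents alike, and they asked what is possible for other priorities. Later work suggests that the restriction was only technical. Logarithmic regret is now known in all markets (Zhang et al., 2022; Kong and Li, 2023), even when the horizon is unknown and agents start at different times (Chen et al., 2026).

In all these results the agents count the same rounds. Their clocks may start at different times, but they run at exactly the same rate. We show that this assumption is essential. Without it, serial dictatorship is the exact boundary between logarithmic and polynomial regret.

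**Model Overview.** There are $N$ agents and $K\ge N$ arms. In each round, each arm accepts one of the agents requesting it. An agent acts and observes only in rounds when it is awake. In other rounds its standing request remains in force. Wake-ups are either independent with probability $q<1$, or chosen by an adversary who cannot skip an agent twice in a row.

**Objective.** We seek one algorithm, for all horizons and reward distributions, with low regret against the agent-optimal stable matching. The table gives the optimal growth in $T$. Polynomial entries ignore logarithmic factors, and the last two rows are proved here.

| Timing | Serial dictatorship | Any other priorities | Any priorities, worst stable partner as benchmark |
|---|---|---|---|
| Lockstep | $\log T$ | $\log T$ | $\log T$ |
| Random wake-ups | $\log T$ | $T^{1/4}$ | $\log T$ |
| Adversarial wake-ups | $\log T$ | $T^{1/2}$ | $\log T$ |

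**Why is Asynchrony Hard?** Let arm 1 prefer agent 1 and arm 2 prefer agent 2, and let both agents prefer arm 2. Then agent $j$ belongs at arm $j$. If agent 2 has underestimated arm 1, however, the agents should swap. So agent 2 can never stop sampling arm 1, and it gets a sample only when agent 1 is away. Neither agent can alert the other, since each is always accepted at its own arm. They must leave their arms in the same round. If their clocks disagree by an unknown amount of order $w$, this takes about $\sqrt w$ attempts. At time $T$ the disagreement is of order $\sqrt T$ for random wake-ups and of order $T$ for adversarial ones.

**1. Algorithmic Contributions.**

**(i) Reviews and rests.** Each agent keeps a home arm and occasionally reviews it. An agent that loses its home rests before it searches again. We show that this reaches a stable matching within $O(K^4)$ review periods, under any interleaving with bounded relative speeds. After one rest, an agent never again settles for less than its optimal stable partner.

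**(ii) Arms as independent learners.** An agent adopts an arm only after many acceptances. This lets the arms run UCB on their own rewards. They follow no protocol, and the agents know nothing about their gaps.

**2. Technical Contributions.**

**(i) A lower bound for repeated rendezvous.** The count above concerns a single meeting. Agents might instead meet often, to keep their clocks close, or learn about the drift from failed attempts. We prove that no such strategy improves the exponent (Lemma 3).

**(ii) Classification of priority structures.** The upper and lower bounds together give the optimal exponent of every priority structure (Corollary 5).

## 2 PROBLEM SETTING

There are $K\ge2$ arms. Each arm $k$ has a strict ranking $\succ_k$ of a pool of agents, and these rankings form the *priority structure*. Agents from the pool may arrive and leave up to an unknown round $D$. After that the population is a fixed set $[N]$ with $N\le K$. The market is *static* if $D=0$.

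In each round every agent requests one arm or abstains, and each requested arm accepts one requester. If arm $k$ accepts agent $j$, the agent earns an independent $[0,1]$-valued reward from a fixed distribution with mean $\mu_{jk}$. Otherwise it earns $\mu_{j\emptyset}=0$. Each agent's means are distinct.

An *informed* arm accepts its highest ranked requester. This is the usual model, and our lower bounds use it. Our upper bounds also allow *learning* arms. Such an arm receives independent $[0,1]$-valued rewards with distinct unknown means $\nu_{kj}$, ordered as $\succ_k$. In round $t$ it accepts the requester with the largest index $\hat\nu_{kj}+2\sqrt{\log t/m}$, where $\hat\nu_{kj}$ averages its $m$ samples of agent $j$. An index with no samples is infinite.

**Asynchrony.** An *awake* agent chooses its request, sees whether it is accepted and its reward, and then sets a standing request. An *idle* agent's standing request (initially abstention) is submitted for it. An idle agent observes nothing, not even that a round has passed. Its only clock is its *age* $n_j(t)$, the number of its wake-ups up to round $t$. There are two timing models.

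- **Random.** Each agent is awake in each round independently, with a known probability $q\in(0,1)$. Put $\beta=1/4$ and $\kappa=q/2$.
- **Adversarial.** A scheduler who sees the past chooses who is awake. No agent is idle in two consecutive rounds. Put $\beta=1/2$ and $\kappa=1/3$.

**Decentralized algorithms.** An agent's choices depend only on its own observations and on random bits. They do not depend on the horizon $T$. The lower bounds allow shared random bits and knowledge of identities and priorities. Our algorithm uses only private coins, $K$ and the timing model.

**Stable matchings and regret.** A matching $M$ of all agents is *stable* if, whenever $j$ prefers $k$ to $M(j)$, arm $k$ is matched to some $i\succ_k j$. There is a stable matching $M^*$ that gives every agent its best stable partner (Gale and Shapley, 1962). With $M_t$ the matching realized in round $t$, the regret of agent $j$ is

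$$R_T^{(j)}=\mathbb E\sum_{t=D+1}^T\big(\mu_{jM^*(j)}-\mu_{jM_t(j)}\big).$$

The *pessimal regret* $\underline R_T^{(j)}$ uses $j$'s worst stable partner in place of $M^*(j)$. In serial dictatorship the stable matching is unique, so the two regrets coincide.

**Gaps.** A *participant* is an agent or a learning arm. Let $\delta$ be the smallest difference between two means of one participant. Let $\Delta\ge\delta$ be the smallest difference between a participant's mean for a stable partner and one of its lower means, with $\Delta=1$ if there is none. Constants $C$, and those hidden in $O(\cdot)$ in the upper bounds, depend only on $q$. We write $\mathrm{poly}$ for a polynomial in $K$, $1/\delta$ and $D$ whose coefficients depend only on $q$.

## 3 UCB-RR ALGORITHM

**Algorithm Overview.** An agent keeps a *home* $h\in[K]\cup\{\emptyset\}$ and a rest counter $w$, initially $\emptyset$ and $0$. It normally requests its home, and abstains if it has none. At certain ages, called *ticks*, it starts a *review*, in which it probes arms at sparse random times.

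**Notation.** Set

$$r=200,\qquad b=\lceil3\kappa^{-3}\rceil+1,\qquad W=2bK^2,\qquad H=3bK^2W.$$

At age $n$, the agent's *index* for arm $k$ is $\hat\mu_{jk}+2\sqrt{\log n/m}$, where $\hat\mu_{jk}$ averages all $m$ rewards it has observed from $k$.

**Algorithm 1 (UCB-RR, at a wake-up of age $n$).**

1. If $n$ is a tick, abandon any unfinished review and do the first of the following that applies.
   - If it is a *quit tick*, set $h\leftarrow\emptyset$ and $w\leftarrow W$.
   - If $w>0$, set $w\leftarrow w-1$.
   - Otherwise start a review, with $L=\lceil n^{1/16}\rceil$ and $\mathcal C=[K]$.
2. Toss a coin with heads probability $n^{-1/8}$. On heads, take one step of the review, if one is in progress.
3. Request the probed arm if that step is a probe, and request the home otherwise.

Changes of home take effect at the end of the round. The standing request is always the home.

• **Steps of a review.** Acceptances and rejections of probes are counted within the review.

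⋄ **Home test.** While $h\ne\emptyset$ and $h$ has accepted fewer than $L$ probes, probe $h$. At its $r$-th rejection the agent is *evicted*: it sets $h\leftarrow\emptyset$ and $w\leftarrow W$, and the review ends.

⋄ **Search.** At each further step, let $k$ have the largest index in $\mathcal C$. If $k$ has accepted $L$ probes, set $h\leftarrow k$ and end the review. Otherwise probe $k$, and delete it from $\mathcal C$ at its $r$-th rejection. The review also ends if $\mathcal C$ becomes empty.

• **Schedules.** An age $n\ge3$ is a tick if $\lfloor v(n)\rfloor>\lfloor v(n-1)\rfloor$. We use three choices.

- *Stable schedule:* $v(n)=3H\log\log n$, with no quit ticks.
- *Optimal schedule, adversarial timing:* $v(n)=n^{1/2}$.
- *Optimal schedule, random timing:* $v(n)=n^{3/4}$, but a tick is suppressed unless $|n-2^m|\le m2^{m/2}$ for some integer $m\ge1$.

In the optimal schedules, the first tick at or after each age $2^m$ is a quit tick.

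## 4 REGRET UPPER BOUND

Both theorems hold in every market, with informed or learning arms, for all $T\ge16$.

**Theorem 1.** *If all agents run UCB-RR with the optimal schedule, then for every agent $j$,*

$$R_T^{(j)}\le\mathbb E\,\#\{D<t\le T:M_t\neq M^*\}\le\begin{cases}O(K^5\,T^{1/4}\log T)+\mathrm{poly}&\text{(random timing)},\\ O(K^5\,T^{1/2})+\mathrm{poly}&\text{(adversarial timing)}.\end{cases}$$

**Theorem 2.** *If all agents run UCB-RR with the stable schedule, then under either timing the homes converge almost surely to a stable matching, and for every agent $j$,*

$$\underline R_T^{(j)}\le16\Big(\frac N{\Delta^2}+\frac K\Delta\Big)\log T+O(K^5\log\log T)+\mathrm{poly}.$$

The leading term has the order of the lower bound of Sankararaman et al. (2021), which holds already for serial dictatorship in lockstep.

**Proof sketch.** Probes of different agents rarely coincide. So after a random time, every review computes a best response from accurate but possibly outdated observations. An agent with a home only moves to better arms, and an agent that loses its home stays out for $W$ ticks. Hence every span of $W$ ticks contains a *lull*, in which everyone with a home completes a review and nobody moves. After a lull the market behaves like deferred acceptance. Moreover, an agent that is homeless during a lull can obtain its optimal partner at all later times. Every rest contains a lull, so one quit per agent leads to $M^*$. With ticks $g$ rounds apart over a window of $w$ rounds, the reviews cost about $w/g$ and the quits cost about $g$, for a total of $\sqrt w$ at best. The full proofs are in Appendix A.

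## 5 REGRET LOWER BOUND

Arms are now informed and the market is static. Agent $j$ is *away* in a round if its request is not arm $j$. Fix a set $G$ of agents that does not contain agent 2. A *meeting* is a round in which agent 2 and some member of $G$ are both away. Let $U_T$ count the rounds up to $T$ in which some agent of $G\cup\{2\}$ is away.

Call agent 2 and $G$ *separated* if the following holds in rounds that are not meetings: whether agent 2 is accepted is a fixed function of its own request, and which members of $G$ are accepted is a fixed function of their requests.

**Lemma 3 (Repeated rendezvous).** *Let agent 2 and $G$ be separated. Use random timing, or the adversarial scheduler of Appendix B.1. If a decentralized algorithm has $\mathbb E U_T=O(T^\beta/\log^2T)$, then almost surely there are only finitely many meetings.*

**Theorem 4.** *Let $2\le N\le K$, and let each arm $j\le N$ rank agent $j$ first among the agents present. There are two static Bernoulli markets $A$ and $B$, differing in one mean, with the following property. Under either timing of Lemma 3, every decentralized algorithm satisfies at least one of:*

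1. *in $A$, $\max_jR_T^{(j)}\ge T^\beta/\log^2T$ for infinitely many $T$;*
2. *in $B$, $\liminf_{T\to\infty}R_T^{(2)}/T>0$.*

A *market on* a priority structure consists of at most $K$ agents from its pool, with any reward distributions. Our main result follows.

**Corollary 5 (Classification).** *Fix a priority structure and a timing model.*

1. *If all arms have the same ranking, one algorithm has logarithmic regret in every market on the structure.*
2. *Otherwise,*

$$\min_{\text{algorithms}}\ \sup_{\text{markets, schedulers}}\ \limsup_{T\to\infty}\frac{\log\max\{1,\max_jR_T^{(j)}\}}{\log T}=\begin{cases}1/4&\text{(random timing, any }q\in(0,1)),\\1/2&\text{(adversarial timing)}.\end{cases}$$

*Proof.* Part 1 follows from Theorem 2, because the stable matching is unique. In part 2, some two arms rank some two agents in opposite orders. After relabeling, Theorem 4 applies to the markets formed by those two agents. Theorem 1 gives the matching upper bound. ∎

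### 5.1 Comment on the Scope of the Bounds

The lower bound concerns algorithms that do not know the horizon, and it holds for infinitely many $T$. It does not apply to an algorithm tuned to one horizon. Corollary 5 ranges over all subsets of the pool, and does not assert that every individual market outside serial dictatorship is hard. In the upper bounds we have not optimized the factor $K^5$, and the additive polynomial has large degree.

## 6 MODEL EXTENSIONS

The obstruction remains when all preferences are known, if an agent may leave. In lockstep, Chen et al. (2026) keep such a market at $M^*$ in all but $O(D+K^2\log T)$ rounds. No such guarantee survives asynchrony.

**Proposition 6.** *There is a market with three agents, three arms and known preferences in which, under either timing of Lemma 3, every decentralized algorithm satisfies at least one of:*

1. *if nobody leaves, $\mathbb E\,\#\{t\le T:M_t\ne M^*\}\ge T^\beta/\log^2T$ for infinitely many $T$;*
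2. *for some $D$, the regret is linear if agent 3 leaves after round $D$.*

## 7 RELATED WORK

For general markets in lockstep, Liu et al. (2021) obtained $O(\log^2T)$ pessimal regret, and Basu et al. (2021) obtained $O(\log^{1+\varepsilon}T)$ agent-optimal regret without knowing the horizon. Zhang et al. (2022) and Kong and Li (2023) reached $O(K\log T/\Delta^2)$, and Kong et al. (2024) reached $O(N^2\log T/\Delta^2+K\log T/\Delta)$, each with its own definition of the gap. Maheshwari et al. (2022) and Etesami and Srikant (2024) gave coordination-free algorithms with logarithmic regret in structured markets.

Pagare and Ghosh (2024) and Zhang and Fang (2024) treat learning on both sides through coordinated exploration. The closest work is that of Chen et al. (2026). They allow arrivals, departures and two-sided learning, and miss $M^*$ in $O(D+K^4\delta^{-2}\log T)$ rounds in expectation. Their clocks have arbitrary offsets but equal rates, and their learning arms follow a prescribed protocol.

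Several of our ingredients come from earlier work. Ackermann et al. (2011) showed that best responses reach stability quickly if matched agents move before unmatched ones. Blum et al. (1997) characterized the outcome of deferred acceptance started from a partial matching, which underlies Proposition 7(ii). Shah et al. (2024) used slow re-entry and voluntary withdrawal to make $M^*$ stochastically stable, without a rate. Our rests and quits adapt these ideas to overlapping reviews with outdated observations. UCB with arm deletion, analyzed through a random time after which no errors occur, follows Sankararaman et al. (2021) and Basu et al. (2021).

### 7.1 Comparison with Related Models

Random revision times are standard in evolutionary game theory (Blume, 1993). In asynchronous multiplayer bandits (Richard et al., 2024), an inactive player pulls no arm. Here an idle agent keeps its match, and the lower bound depends on this.

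The square-root cost of one rendezvous under an unknown fixed offset is known from wireless networks (Zheng et al., 2003; Bradonjić et al., 2012). Lemma 3 uses that counting argument. Its new content is the treatment of an unbounded adaptive sequence of meetings, each of which may resynchronize the agents.

## 8 CONCLUSION

Without lockstep, a stable matching can still be learned at logarithmic cost in every market. Selecting the agent-optimal one has regret exponent $1/4$ or $1/2$ on every priority structure other than serial dictatorship. It remains open to characterize the individual markets that are hard, and to decide whether exploration by learning arms can lower the exponents.

## A Analysis of the Algorithm and Proofs of Theorems 1 and 2

### A.1 Plan and Definitions

Appendix A.2 is deterministic. It assumes that reviews are sound and ticks are balanced, in the sense defined here. Appendices A.3 and A.4 establish these assumptions after a random time, and Appendix A.5 counts the regret. In both appendices A and B, the rewards that a participant observes from a given partner are read in order from an i.i.d. sequence drawn in advance.

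Let $h_j(t)$ be agent $j$'s home in round $t$, and treat $\emptyset$ as worse than every arm. A *holder* of $k$ is an agent with home $k$. Arm $k$ is *closed* to $j$ if it has a holder $i\succ_kj$, and *open* to $j$ otherwise.

A review by $j$ is *sound* if it ends before $j$'s next tick and satisfies the following.

- If it evicts $j$, then the home was closed to $j$ in some round of the review.
- Otherwise, the final home is at least as good as the initial one. Unless it is $\emptyset$, it was open to $j$ in some round of the review. Each arm better than it was closed to $j$ in some round of the review.

For an interval $I$ of rounds, let $\|I\|$ be the largest number of ticks that one agent has in $I$. This quantity is subadditive and grows by at most one per round. An interval is *balanced* if each subinterval $I$ with $\|I\|\ge b$ contains at least two ticks of every agent.

### A.2 Dynamics of the Homes

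**Proposition 7.** *Let $I$ be a balanced interval after round $D$. Suppose that every review in progress during or after $I$ is sound.*

*(i) If $\|I\|\ge H$ and $I$ contains no quit, then the homes form one fixed stable matching from the last round of $I$ until the next quit.*

*(ii) If $\|I\|\ge W$ and agent $j$ is homeless throughout $I$, then every arm that $j$ later adopts is at least as good as $M^*(j)$.*

*Proof.* A *lull* is an interval in which the homes are constant and every agent has at least two ticks. In a lull, each agent with a home completes a review without moving. So its home is open to it and all better arms are closed to it. In particular, no two agents share an arm. Also, any review that ends in or after the last round of a lull began no earlier than the lull did.

*Step 1: if $\|I\|\ge W$, then $I$ contains a lull.* Take an initial segment $I_0$ with $\|I_0\|=W$. An agent that loses its home skips its next $W$ ticks, so it cannot regain one within $I_0$. Until such a loss its home only improves. Each agent therefore changes home at most $K+1$ times in $I_0$. This splits $I_0$ into at most $N(K+1)+1\le2K^2$ intervals with constant homes. One of them has $\|\cdot\|\ge b$, and it is a lull by balance.

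*Step 2: deferred acceptance.* We claim that from a lull until the next quit:

- (a) an arm that is closed to an agent stays closed to it;
- (b) for every agent with a home, all better arms are closed.

Both hold during the lull. Suppose that they hold up to round $t$, and consider the reviews that end in round $t$. By (b) and soundness, an agent with a home does not move to another arm. If it is evicted, its home was closed to it, and by (a) still is. So the top holder of each arm stays, which gives (a) in round $t+1$. If a homeless agent adopts an arm, each better arm was closed to it during its review and remains so. This gives (b).

By (a), an agent never returns to an arm from which it was evicted. Hence at most $2K^2$ changes of home occur between the lull and the next quit.

*Step 3: proof of (i).* We have $\|I\setminus I_0\|\ge H-W\ge(2K^2+1)bW$. By Step 2, $I\setminus I_0$ contains an interval with constant homes and $\|\cdot\|\ge bW$. Every agent has at least $2W\ge W+2$ ticks in it. A homeless agent would finish its rest and complete a review there. At most $N-1<K$ arms are closed to it, so it would adopt an arm, a contradiction.

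So this interval is a lull in which every agent has a home, and the homes form a stable matching. As in Step 2, nobody moves before the next quit. Nobody is evicted either, since no home is closed to its holder.

*Step 4: proof of (ii).* Let $h$ be the homes in a lull inside $I$. Let $S$ be the set of agents $i$ whose home is an arm worse than $M^*(i)$. For $i\in S$, the arm $M^*(i)$ is closed to $i$, so it has a holder $i'$ ranked above $i$. By stability of $M^*$, agent $i'$ prefers $M^*(i')$ to this arm, so $i'\in S$. Thus $M^*(S)\subseteq h(S)$, and counting gives equality.

Define $F=h$ on $S$ and $F=M^*$ elsewhere. Then $F$ is a matching that uses the same arms as $M^*$. We claim that

$$\text{if agent } i\text{ prefers }k=F(a)\text{ to }F(i),\text{ then }a\succ_ki.\tag{1}$$

Let $a'$ be the agent with $M^*(a')=k$. Then $a\succeq_ka'$. Indeed, $a=a'$ if $a\notin S$. If $a\in S$, then $a'\in S$, so $k$ is closed to $a'$, and $a$ is its only holder.

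If $i\notin S$, stability of $M^*$ gives $a'\succ_ki$, which proves (1). If $i\in S$, then $k$ is closed to $i$ and has a holder $i'\succ_ki$. If $i'\in S$, then $i'=a$. Otherwise $i'$ likes $k$ at least as much as $M^*(i')$, so $a\succeq_ka'\succeq_ki'$ by stability. This proves (1) in all cases.

Now consider the property that every agent $a$ with a home has one at least as good as $F(a)$. It holds in the lull. While it holds, any other holder $i$ of $F(a)$ strictly prefers that arm to $F(i)$, so (1) shows that $F(a)$ is open to $a$. A sound review therefore cannot give $a$ a worse arm. Evictions and quits also preserve the property, so it holds forever. Since $j$ is homeless in the lull, $j\notin S$ and $F(j)=M^*(j)$. ∎

### A.3 Regular Rounds

Call $t$ *large* if $t\ge t_0$, where $t_0=\mathrm{poly}$ exceeds $D$. Each requirement on $t_0$ below either depends only on $q$, or asks that a fixed positive power of $t$ exceed a polynomial in $K$, $1/\delta$, $D$ and $\log t$. So such a $t_0$ exists.

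For large $t$ and ages $n\ge\kappa t$, all three schedules have two properties.

- (T1) After a tick at age $n$, the next tick is at an age $n'\ge n+n^{1/4}$. This follows from $v(n')-v(n-1)>1$ and $v'(x)\le\frac34x^{-1/4}$.
- (T2) At least two ticks have ages in $[n^{3/4},n]$.

A round is *noisy* for $j$ if another agent tosses heads in it. A large round $t$ is *regular* if the following hold for the agents in $[N]$.

- (G1) Each agent has $n_j(t-1)\ge\kappa t$, and wakes at least $\kappa u$ times in $[t,t+u)$ for every integer $u\ge t^{1/8}$. Under random timing, also $|n_j(t)-qt|\le3\sqrt{t\log t}$.
- (G2) In round $t$, each participant's index based on $m$ samples lies between the true mean and the true mean plus $4\sqrt{\log t/m}$.
- (G3) Let $Q=\lceil3Kt^{1/16}\rceil$. From round $t$ on, each agent tosses at least $Q$ heads within its first $\lfloor(\kappa t)^{1/4}\rfloor$ wake-ups. Fewer than $r$ of its first $Q$ heads fall in rounds that are noisy for it.

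Let $\Theta\ge t_0$ be the first round from which all rounds are regular.

**Lemma 8.** $\mathbb E\Theta^3\le\mathrm{poly}$.

*Proof.* (G1) always holds under adversarial timing. Under random timing it fails with probability $O(Kt^{-8})$, by the Chernoff and Hoeffding bounds and $D\le\sqrt t$.

Given (G1), condition (G2) holds if, for each $m\le t$, every average of $m$ samples is within $2\sqrt{\log(\kappa t)/m}$ of its mean. By Hoeffding's inequality this fails with probability at most $4K^2t(\kappa t)^{-8}$.

For (G3), condition on a history before round $t$ in which all ages are at least $\kappa t$. The coins in question have heads probability at least $(2t)^{-1/8}$. The expected number of heads is thus at least $t^{1/8}/C\ge2Q$, and the first part fails with probability at most $K\exp(-t^{1/8}/8C)$. Next, given the past, the set of awake agents and $j$'s own coin, a round is noisy for $j$ with probability at most $K(\kappa t)^{-1/8}$. A union bound over agents and sets of $r$ heads bounds the failure probability of the second part by

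$$K\big(QK(\kappa t)^{-1/8}\big)^r\le Kt^{-r/32}.$$

Altogether a large round is irregular with probability at most $t^{-5}$. Hence $\mathbb E\Theta^3\le t_0^3+\sum_{t\ge t_0}(t+1)^3t^{-5}$. ∎

The rest of the analysis is pathwise. Put $\Theta_1=\lceil\Theta^{3/2}\rceil$, so that $(\kappa t)^{3/4}\ge\Theta$ for all $t\ge\Theta_1/2$.

### A.4 Soundness and Balance

**Lemma 9.** *Every review in progress at or after round $\Theta_1$ is sound and has fewer than $r$ probes in noisy rounds.*

*Proof.* A review begun at a round $t\ge\Theta$ takes at most $K(L+r)+1\le Q$ steps. By (G3), (T1) and (G1), it ends before the next tick and before round $2t$, and it has fewer than $r$ noisy probes.

Call the pair $(j,k)$ *well sampled* in round $t$ if $j$ has observed more than $16\log t/\delta^2$ rewards from $k$. A learning arm then has at least as many samples of $j$. By (G2), both indices of the pair exceed their means by less than $\delta$.

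In each round $t\ge\Theta_1/2$, every agent is well sampled at its home. To see this, note that by (T2) its last two ticks were at ages, and hence rounds, at least $(\kappa t)^{3/4}\ge\Theta$. Any review begun at the earlier tick has ended. So the present home was adopted or confirmed in a review begun at one of these two ticks. That review gave at least $(\kappa t)^{3/64}>16\log t/\delta^2$ samples.

Suppose that $j$ probes $k$ in such a round, and that the round is not noisy. The other requesters of $k$ are exactly its other holders. For informed and learning arms alike, we conclude:

- if $k$ is open to $j$, then $j$ is accepted;
- if $k$ is closed to $j$ and $(j,k)$ is well sampled, then $j$ is rejected.

Now take a review in progress at or after $\Theta_1$. By (T2) it began at a round $t\ge\Theta$. It ends before $2t$, so $t\ge\Theta_1/2$.

If an arm rejects $r$ probes, one of them is not noisy, and the arm was closed in that round. Suppose that an arm accepts $L$ probes. Since $L\ge(\kappa t)^{1/16}>16\log(2t)/\delta^2+r$, the pair is well sampled at the last $r$ of them. One of those is not noisy, and the arm was open in that round.

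Finally, an arm $k$ chosen at the end of the search is well sampled and has the largest index in $\mathcal C$. By (G2) it is the best arm in $\mathcal C$. So every better arm was deleted. A home that passes its test is never deleted, so $k$ is at least as good as the initial home. If the search ends with $\mathcal C=\emptyset$, the agent was homeless and every arm was deleted. In all cases the review is sound. ∎

**Lemma 10.** *An interval that starts at or after $\Theta$ and contains no suppressed tick is balanced.*

*Proof.* Let a subinterval $[s,s+u)$ contain $b$ ticks of some agent. By (T1), $u\ge(\kappa s)^{1/4}\ge s^{1/8}$. By (G1), every agent enters the subinterval with age in $[\kappa s,s]$ and wakes between $\kappa u$ and $u$ times in it. An agent's number of ticks differs by less than one from the increase of $v$ at its age. Since $v$ is concave, this increase lies between

$$\kappa\int_0^uv'(s+\kappa y)\,dy\qquad\text{and}\qquad\int_0^uv'(\kappa s+y)\,dy.$$

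For all three schedules $x^2v'(x)$ is increasing on this range. Also $s+\kappa y\le(\kappa s+y)/\kappa$. Hence $v'(s+\kappa y)\ge\kappa^2v'(\kappa s+y)$, and the lower expression is at least $\kappa^3$ times the upper one. Every agent therefore has at least $\kappa^3(b-1)-1\ge2$ ticks. ∎

### A.5 Regret Decomposition

Let $V$ be the number of ticks at ages up to $T$.

**Lemma 11.** *Fix a stable matching $M$, and consider the rounds in $[\Theta_1,T]$ in which the homes equal $M$. In these rounds agent $j$ makes at most $KrV$ rejected probes and at most $rV$ noisy probes. At each arm $k\neq M(j)$ it makes at most $1+16\log T/g_{jk}^2$ other probes. Here $g_{jk}=\mu_{jM(j)}-\mu_{jk}$ if this is positive, and $g_{jk}=\Delta$ otherwise.*

*Proof.* The first two bounds follow from the algorithm and Lemma 9. Each other probe is accepted, so it adds a sample on both sides.

If $k$ is worse than $M(j)$, its index at the probe is at least that of $M(j)$. By (G2), the agent then has at most $16\log T/g_{jk}^2$ samples of $k$.

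If $k$ is better, its holder is ranked above $j$ by stability. The holder requests $k$, since the round is not noisy. So $k$ is a learning arm whose index for $j$ is at least its index for the holder. By (G2), it has at most $16\log T/\Delta^2$ samples of $j$. ∎

**Proof of Theorem 2.** The interval $[\Theta_1,\Theta_1^2]$ is balanced. The number of ticks of each agent in it is at least

$$v(\kappa\Theta_1^2)-v(\Theta_1)-1\ge3H\log(3/2)-1\ge H.$$

By Proposition 7(i), the homes equal a fixed stable matching $M$ from round $\Theta_1^2\le4\Theta^3$ on. The earlier rounds cost at most $\mathrm{poly}$ in expectation, by Lemma 8.

We bound $j$'s later loss relative to $M(j)$, which is at least as good as its worst stable partner. By Lemma 11, its probes of other arms cost at most

$$(K+1)rV+K(1+16\log T/\Delta).$$

A request for its home is rejected only if another agent's probe is accepted there. This happens at most $N(rV+1+16\log T/\Delta^2)$ times. Since $V=O(K^4\log\log T)$, the theorem follows. ∎

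**Proof of Theorem 1.** Consider a quit in a round $s\ge\Theta_1$, belonging to the age $2^m$. Then $2^m\le s\le C2^m$. Let $I_s$ consist of the next $\lceil CHs^\beta\rceil\le s$ rounds. In both optimal schedules $v(n)=n^{1-\beta}$, so (G1) gives $\|I_s\|\ge H$ for a suitable $C$.

Under random timing, the quitter's age in round $s$ is $2^m+O(2^{m/4})$. By (G1), every agent's age during $I_s$ differs from $2^m$ by

$$O\big(\sqrt{s\log s}+Hs^{1/4}\big)\le m2^{m/2}.$$

So no tick in $I_s$ is suppressed. By Lemma 10, $I_s$ is balanced under either timing.

The quitter is homeless throughout an initial segment of $I_s$ with $\|\cdot\|=W$. By Proposition 7(ii), each arm it later adopts is at least as good as its partner in $M^*$. Every agent quits between rounds $\Theta_1$ and $C\Theta_1$. So after round $C\Theta_1$, the only stable matching that the homes can form is $M^*$.

Let $t>C\Theta_1$, and let $s$ be the round of the last quit before $t$. If $t\notin I_s$, then $I_s$ contains no quit, and Proposition 7(i) shows that the homes equal $M^*$ in round $t$. The intervals $I_s$ with $s\le T$ have total length at most

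$$N\sum_{m\le\log_2T}O(H2^{\beta m})=O(K^5T^\beta).$$

When the homes equal $M^*$, we have $M_t=M^*$ unless some agent probes an arm other than its home. By Lemma 11, there are $O(K^2V+K^2\log T/\Delta^2)$ such rounds. Under adversarial timing $V=O(\sqrt T)$. Under random timing

$$V=\sum_{m\le\log_2T+O(1)}O(m2^{m/4})=O(T^{1/4}\log T).$$

Finally, $K^2\log T/\Delta^2\le T^{1/4}+\mathrm{poly}$, and $\mathbb E\Theta_1\le\mathrm{poly}$ by Lemma 8. Each round with $M_t\ne M^*$ contributes at most one to the regret. ∎

## B Proof of the Regret Lower Bound

### B.1 The Schedulers

A *segment* starts in round 1 or just after a meeting. It runs up to and including the next meeting, or forever if there is none. Within a segment, *slot* $n\ge1$ consists of agent 2's $n$-th wake-up and the idle rounds that follow it. Slot 0 consists of any idle rounds before its first wake-up. *Stage* $\ell\ge0$ consists of slots $2^\ell,\dots,2^{\ell+1}-1$.

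For each segment, draw an independent infinite sequence of slot lengths, and use it until the segment ends. Let $Z_\ell$ be the total length of stage $\ell$ in this sequence.

- Under random timing the slot lengths are independent and geometric. By memorylessness, this generates the correct law.
- The adversarial scheduler keeps all other agents awake and leaves slot 0 empty. Independently for each stage it draws $z$ uniformly from $\{1,\dots,2^\ell\}$. The first $z$ slots of the stage last two rounds, and the others last one.

In both cases the stages are independent, and

$$\max_z\mathbb P(Z_\ell=z)\le C\,2^{-2\beta\ell}.\tag{2}$$

This is immediate for the adversarial scheduler. For random timing it is the standard fact that a sum of $n$ i.i.d. nondegenerate variables takes each value with probability $O(n^{-1/2})$ (Petrov, 1975, Chapter III).

### B.2 Proof of Lemma 3

For a completed segment, let $u$ be the number of agent 2's wake-ups in it. Let $c\ge1$ be the number of its rounds in which some agent of $G\cup\{2\}$ is away. Define

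$$\Phi_T=\sum_{\text{segments completed by round }T}u^\beta\ \le\ T.$$

Fix $\varepsilon\in(0,1)$, and call a completed segment *cheap* if $c\le\varepsilon u^\beta$. The other segments contribute at most $U_T/\varepsilon$ to $\Phi_T$. A cheap segment has $u\ge2$, so it ends in stage $\ell+1$ for some $\ell\ge0$.

*Step 1: cheap meetings are unlikely at every scale.* Fix $\ell$ and the ordinal number of a segment. Condition on the algorithm's random bits, the reward sequences, the wake-ups of all agents other than 2, the earlier segments, and this segment's slot lengths before stage $\ell$. These determine the round $s$ at which stage $\ell$ would start, and whether the segment reaches that round.

Define the *plans* of $G$ and of agent 2 as what they would do from the start of the segment if acceptances were always given by the fixed functions in the definition of separation. The plan of $G$ specifies its requests in every round. The plan of agent 2 specifies a request and a standing request for every slot. Neither plan depends on this segment's slot lengths, because agent 2 observes nothing while idle. The actual requests follow the plans up to and including the next meeting.

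Put $a=\varepsilon2^{\beta(\ell+2)}$. Let $X$ be the first $\lfloor a\rfloor$ rounds in which the plan of $G$ has a member away, or all such rounds if there are fewer. Condition also on the slot lengths of stage $\ell+1$. Let $Y$ likewise be the first $\lfloor a\rfloor$ offsets, counted in rounds from the start of stage $\ell+1$, at which agent 2's plan is away. None of the conditioning changes the law of $Z_\ell$.

If the segment is cheap and ends in stage $\ell+1$, then $c\le a$. So its final round is some $x\in X$, and it also equals $s+Z_\ell+y$ for some $y\in Y$. This leaves at most $a^2$ values for $Z_\ell$. By (2), the conditional probability of this event is at most $Ca^22^{-2\beta\ell}\le4C\varepsilon^2$.

*Step 2: a self-bounding inequality.* Such a segment contributes at most $2^{\beta(\ell+2)}$ to $\Phi_T$, and only if it reached stage $\ell$ by round $T$. Summing over segments and stages, the expected contribution of cheap segments is at most

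$$8C\varepsilon^2\ \mathbb E\sum_{\text{segments}}\ \sum_{\ell\text{ reached by round }T}2^{\beta\ell}.$$

The inner sum is geometric. It is $O(u^\beta)$ for a segment completed by round $T$, and $O(T^\beta)$ for the one unfinished segment. So for a constant $C_1$,

$$\mathbb E\Phi_T\le\frac{\mathbb EU_T}{\varepsilon}+C_1\varepsilon^2\big(\mathbb E\Phi_T+T^\beta\big).$$

Take $\varepsilon=(\log T)^{-2/3}$. For all sufficiently large $T$ we have $C_1\varepsilon^2\le1/2$, and the hypothesis on $U_T$ gives

$$\mathbb E\Phi_T=O\big(T^\beta(\log T)^{-4/3}\big).$$

*Step 3: conclusion.* It follows that $\sum_m2^{-\beta m}\,\mathbb E\Phi_{2^m}<\infty$. Hence $2^{-\beta m}\Phi_{2^m}\to0$ almost surely.

If there is a meeting in $(2^{m-1},2^m]$, subadditivity of $x\mapsto x^\beta$ gives $\Phi_{2^m}\ge n_2(2^{m-1})^\beta$. Almost surely, the right side is at least $(\kappa2^{m-1})^\beta$ for all large $m$. So only finitely many of these intervals contain a meeting. ∎

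### B.3 Proof of Theorem 4

Set $\mu_{11}=0.5$, $\mu_{12}=0.6$, and $\mu_{jj}=0.6$ for $j\ge2$. Set $\mu_{21}=0.4$ in $A$ and $\mu_{21}=0.8$ in $B$. All other means are distinct numbers in $(0,0.3)$, the same in both markets. In $A$ we have $M^*(j)=j$ for all $j$. In $B$, agents 1 and 2 swap, and every agent gets its favorite arm.

Let $G=[N]\setminus\{2\}$. An agent at its own arm is always accepted. Outside meetings, if agent 2 is away then all of $G$ are at their own arms, and if a member of $G$ is away then agent 2 is at arm 2. So agent 2 and $G$ are separated.

In $A$, an agent that is away loses at least $0.2$, except that agent 1 gains $0.1$ if it obtains arm 2. In that case agent 2 is away too. Therefore

$$\sum_jR_T^{(j)}\ge0.1\,\mathbb EU_T.$$

Suppose that alternative 1 fails. By Lemma 3, in $A$ there are almost surely finitely many meetings. Choose $s$ such that the event $E$ of no meeting after round $s$ has $\mathbb P_A(E)>0$.

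Agent 2 obtains arm 1 only at meetings. So $E$ depends on agent 2's reward sequence for arm 1 only through its first $s$ entries. Each entry has likelihood ratio at least $1/3$ under $B$ relative to $A$. All other randomness has the same law in both markets. Hence $\mathbb P_B(E)\ge3^{-s}\,\mathbb P_A(E)>0$.

In $B$, agent 2's regret in each round is nonnegative. On $E$ it is at least $0.2$ in every round after $s$. So $R_T^{(2)}\ge0.2\,\mathbb P_B(E)(T-s)$, which is alternative 2. ∎

### B.4 Proof of Proposition 6

Agents 1, 2 and 3 rank the arms as $(2,1,3)$, $(1,2,3)$ and $(2,3,1)$, best first. Arms 1 and 3 rank the agents as $(1,2,3)$, and arm 2 ranks them as $(2,3,1)$. Deferred acceptance gives $M^*(j)=j$. Without agent 3, it swaps agents 1 and 2 and gives both their favorite arms.

Take $G=\{1\}$. Outside meetings, each of agents 1 and 2 is accepted at its own arm and at arm 3, and is rejected at the other's arm. This holds whatever agent 3 does, and whether or not it is present. In particular, agent 2 and $G$ are separated.

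If alternative 1 fails, Lemma 3 gives a round $D$ such that, with positive probability, no meeting occurs after $D$. Now let agent 3 leave after round $D$, and use the same randomness. On that event, agents 1 and 2 receive the same observations and make the same requests as before. Neither obtains its favorite arm after round $D$, so both have linear regret. ∎
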